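# WALKBET: GROWTH-OPTIMAL EXACT EVIDENCE FROM BLACK-BOX REVERSIBLE SIMULATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A realistic reference law for graph interactions is often available only through a Markov chain, such as edge rewiring, whose mixing time is unknown. The usual self-normalized Monte Carlo e-values then yield at most $\log(M+1)$ nats from $M$ draws. For every finite outcome space and fully supported reference, we determine the largest expected log evidence obtainable from $M$ expected simulator calls when validity may rely only on detailed balance. It equals the Kullback–Leibler signal minus the value of an explicit convex flow program. It is attained by WALKBET, a single memoryless walk that starts at the observation and is scored by retracing its steps. Branching, restarts, and memory give no further gain. On an i.i.d. stream, the walk also attains the optimal first-order detection time, even against tests that assume a fixed reference and pool their simulations. Calls to one reversible kernel are worth at most one bit each, up to a logarithmic term, and this constant is sharp. If the kernel's positive move probabilities are at least $1/\Delta$ and $t$ steps erase all but a fraction $\varepsilon$ of the signal, then $4\Delta t/\varepsilon^2$ calls recover a fraction $1-3\varepsilon$ of the oracle growth. Under the null that outcomes follow the reference exactly, the factors give anytime-valid false discovery rate (FDR) control with history-dependent references and no mixing assumption.

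## 1 INTRODUCTION

Evidence that interactions concentrate on a nominated group is meaningful only relative to what could have happened instead. GRAPHBET (Anonymous, 2027) makes this comparison through a pre-event opportunity law and obtains FDR control for adaptively nominated candidates. Its factors use exact normalizers, and it leaves sampled normalizers as an extension. The restriction matters: on its Wiki data, the tractable activity reference needs a diagnostic sensitivity factor above 120, which removes nearly every discovery.

Consider a day of edits, to be compared with all assignments of editors to pages that have the same activity counts and obey the same eligibility rules. Counting these assignments is hard in general. Swapping the pages of two edits is easy, and the resulting chain is reversible. We may not know how quickly it mixes, or whether it is connected. Tomorrow the counts and rules change, and so does the chain.

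The established remedy compares the observation with $M$ exchangeable simulated copies (Besag & Clifford, 1989; Dombowsky et al., 2026). Its e-value is at most $M+1$. With 5,000 candidates at FDR level $0.1$, a lone discovery requires evidence of 50,000, and hence about that many copies if it is to come from one batch. This raises a basic question about Monte Carlo testing: how much exactly valid evidence can a given amount of simulation buy?

WALKBET answers it. A forward policy walks away from the observation, accepting or refusing the simulator's proposals. The factor is the probability that a backward policy would make the decisions needed to retrace the walk, divided by the probability of the forward decisions. Every unknown reference probability cancels. In a simple instance, 17 calls whose proposals all lower a prespecified score give evidence above 50,000.

Our contributions are as follows.

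- We prove that every procedure valid under detailed balance alone is matched in expected log evidence by one memoryless walk, using no more expected calls of any kernel at any state. The optimal value is a convex program (Theorem 3).
- We show that this value governs first-order detection time on i.i.d. streams, that validity under changing references costs nothing at this order, and that the value can be attained asymptotically by learning the policies (Theorem 4).
- We show that the logarithmic barrier is unavoidable for independent draws and for a kernel known only to be stationary. For one reversible kernel, the sharp limit is one bit per call (Corollary 5).
- We prove that rapid mixing of a local reversible chain suffices for near-oracle growth with polynomially many calls (Theorem 6). We also give a factor that needs only a score, with a finite-sample power bound under a local drift condition (Proposition 7).

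## 2 RELATED WORK

**Exact Monte Carlo evidence.** Besag & Clifford (1989) and Chikina et al. (2017) obtain rank-based tests from Markov chains without mixing assumptions. The closest work is Dombowsky et al. (2026), which turns the former construction into e-values and studies their growth. Bortolato (2026) and Cortinovis et al. (2026) build e-processes from independent simulator draws, and the latter records the $\log(M+1)$ ceiling. Independent draws also permit the two-sample e-values of Turner et al. (2024). Harrison (2012) obtains valid importance-sampling p-values when density ratios are available. We optimize over all adaptive uses of a black-box chain.

**Path reversal.** The cancellation behind Proposition 1 is a form of the Jarzynski–Crooks identity (Jarzynski, 1997; Crooks, 1998). That identity also underlies annealed importance sampling and its reverse and sequential versions (Neal, 2001; Del Moral et al., 2006; Grosse et al., 2015). The loss term is the dissipation of Kawai et al. (2007), and Aurell et al. (2011) connect minimal dissipation of controlled diffusions to transport. Reading forward and backward policies from a flow is familiar from generative flow networks (Malkin et al., 2022). We do not claim these ideas. Our result is that one reversal construction, which retains refused proposals and randomizes its stopping, is exactly optimal among all valid procedures.

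**Sequential design and multiple testing.** Our converse begins with the change of measure of Chernoff (1959). His max–min bound is ordinarily approached by sampling a fixed model for a long time; here it is attained within one event. Likelihood duality under detailed balance appears in Wu et al. (2014). Our score-only factor resembles pairwise betting (Saha & Ramdas, 2024), but all its pairs come from one observation. The FDR layer uses e-value Benjamini–Hochberg (e-BH; Wang & Ramdas, 2022) and the first-entry argument of Anonymous (2027).

## 3 PROBLEM SETUP

**References and simulators.** An outcome $X$ lies in a finite set $\mathcal X$. It may be a destination, a batch of edges, or a whole graph. A simulator offers finitely many Markov kernels $R_k$, whose labels carry an involution $k\mapsto k^\dagger$. A *reference* is a pair $(P,R)$ satisfying detailed balance:

$$P(x)R_k(x,y)=P(y)R_{k^\dagger}(y,x)\qquad\text{for all }x,k,y. \tag{1}$$

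The main case is one reversible kernel, with $k^\dagger=k$. Two paired labels describe any stationary kernel together with its time reversal. Several self-paired labels describe a choice of Gibbs updates.

A *call* $(x,k)$ returns a fresh draw $y\sim R_k(x,\cdot)$. We call $e=(x,k,y)$ a *move*, and write $R(e)=R_k(x,y)$ and $e^\dagger=(y,k^\dagger,x)$.

**Exact procedures.** A procedure sees $X$, uses private randomness, makes adaptively chosen calls at any states, and outputs $L\ge0$. We set $L=0$ if it never halts. Write $\mathbb E_{Q,R}$ for expectation when $X\sim Q$ and the simulator is $R$. The procedure is *exact* if

$$\mathbb E_{P',R'}L\le1\qquad\text{for every reference }(P',R')\text{ on }\mathcal X. \tag{2}$$

For power, fix a reference $(P,R)$ with $P(x)>0$ for all $x$, and an alternative $Q$. The *growth* of a procedure is $\mathbb E_{Q,R}\log L$. Its *call profile* $m(x,k)$ is its expected number of calls $(x,k)$ under $(Q,R)$. Put $|m|=\sum_{x,k}m(x,k)$ and

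$$W(M)=\sup\{\mathbb E_{Q,R}\log L:\ \text{the procedure is exact and }|m|\le M\}. \tag{3}$$

A procedure may be tuned to a forecast of $(Q,P,R)$, but (2) must hold when that forecast is wrong. An oracle allowed to trust $P$ has growth $\mathrm{KL}(Q\|P)$, the Kullback–Leibler divergence.

**Event streams.** As in Anonymous (2027), let $\mathcal F_{t-1}\subseteq\mathcal H_t\subseteq\mathcal F_t$, where $\mathcal H_t$ is the graph-wide information before outcome $X_t$. The reference $(P_t,R_t)$ is $\mathcal H_t$-measurable but need not be computable. Simulator replies are fresh conditional draws and are recorded in $\mathcal F_t$.

There are $K$ slots. Slot $j$ is born at a stopping time $B_j$, and whether it is active at $t>B_j$ is $\mathcal H_t$-measurable. Its null label $Z_j\in\{0,1\}$ is $\mathcal F_{B_j}$-measurable. On $\{Z_j=1\}$, the law of $X_t$ given $\mathcal H_t$ is $P_t$ at every active event. This is the exact-law null of that paper's Appendix D.2, which is stronger than its subset-mass null.

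## 4 THE WALKBET METHOD

### 4.1 WALKING AND RETRACING

Start at $x_0=X$. At each step, a randomized *policy* either stops or calls a kernel at the current state. It then accepts the returned move and goes to its endpoint, or refuses it and stays. The result is a path

$$\omega=\big(x_0;(e_1,b_1),\dots,(e_N,b_N)\big),$$

where $b_i=1$ denotes acceptance. Let $x_i$ be the state after step $i$. Let $w(\omega)$ be the product of the probabilities of the policy's own decisions, including the final stop. It contains no simulator probabilities.

The retraced path $\omega^\dagger$ starts at $x_N$ and lists the steps in reverse order. Each accepted step $(e,1)$ becomes $(e^\dagger,1)$, and each refused step $(e,0)$ is unchanged. Given a backward policy with decision weight $\widehat w$, output

$$L=\frac{\widehat w(\omega^\dagger)}{w(\omega)}. \tag{4}$$

The backward policy is only evaluated, so it makes no calls. Evidence is large when the forward decisions were uncertain but the way back is predictable. A policy is *memoryless* if each decision depends only on the current state or the current move.

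### 4.2 A SCORE-ONLY FACTOR

Take one reversible kernel. Before seeing $X$, fix a score $f:\mathcal X\to\mathbb R$, a stake $\lambda\in(0,1)$, and a number of calls $M$. The score might count the nominated edges that are present. Accept each proposal that lowers $f$ with probability $\lambda/(1+\lambda)$, and refuse all others. If $N_\downarrow$ proposals lower $f$ and $N_\uparrow$ raise it, the *descent factor* is

$$L=(1+\lambda)^{N_\downarrow}(1-\lambda)^{N_\uparrow}. \tag{5}$$

This is (4) for a backward policy that makes $M$ calls and accepts only uphill proposals, each with probability $\lambda$. Indeed, a downhill proposal contributes $1+\lambda$ whether it is accepted or refused, an uphill proposal contributes $1-\lambda$, and a level proposal contributes one. The figure in the introduction is $1.9^{17}>50{,}000$.

### 4.3 REPORTING DISCOVERIES

At each active event, slot $j$ chooses its two policies from $\mathcal H_t$ and computes $L_{j,t}$ by (4). Otherwise $L_{j,t}=1$. Its wealth is $E_j(t)=\prod_{s\le t}L_{j,s}$.

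At level $\alpha\in(0,1)$, e-BH finds the largest $r\ge1$ for which at least $r$ slots have wealth at least $K/(\alpha r)$. These slots form $\mathcal D(t)$, which is empty if no such $r$ exists. The retained list is $\mathcal U(t)=\bigcup_{s\le t}\mathcal D(s)$.

## 5 THEORY

**Proposition 1 (Validity without mixing).** *For any two policies, the factor (4) is exact. Suppose the forward walk halts almost surely under $(Q,R)$, and let $\mathbb F$ be its path law. Let $\mathbb B(\omega)$ be the probability that the backward policy, started from $P$, produces $\omega^\dagger$. Then the growth is $\mathrm{KL}(Q\|P)-\mathrm{KL}(\mathbb F\|\mathbb B)$.*

**Corollary 2 (Graph-wide FDR).** *In the stream model of Section 3, both $\mathcal D(T)$ and $\mathcal U(T)$ have slot-level FDR at most $\alpha$ at every almost surely finite $\mathcal F_t$-stopping time $T$.*

To state the main result, fix a profile $m\ge0$. A *flow* is a real function $J$ on $\mathcal E=\{e:R(e)>0\}$ with $J(e^\dagger)=-J(e)$. For $e=(x,k,y)$, define

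$$C(e)=m(x,k)R(e),\qquad \widehat C(e)=C(e)-J(e),\qquad \widehat m(x,k)=\sum_y\widehat C(x,k,y),$$

$$\nu(x)=Q(x)-\sum_{k,y}J(x,k,y).$$

Call $J$ *feasible* if $\widehat C\ge0$ and $\nu\ge0$. Then $\nu$ is a probability law. In the optimal walk, $\nu$ is the law of the endpoint, while $C$ and $\widehat C$ count the moves of the forward and retraced paths. With $0\log0=0$, set

$$D(m,J)=\mathrm{KL}(\nu\|P)+\sum_{e=(x,k,y)\in\mathcal E}\widehat C(e)\log\frac{\widehat C(e)}{\widehat m(x,k)R(e)}, \tag{6}$$

$$V(m)=\mathrm{KL}(Q\|P)-\min_{J\text{ feasible}}D(m,J).$$

The first term of (6) is the signal left at the endpoint. The second measures how atypical the retraced proposals are for the simulator.

**Theorem 3 (Optimal evidence from a simulator).** *Let $\mathcal X$ be finite, let $(P,R)$ be a reference with $P>0$, and let $Q$ be any law on $\mathcal X$. For every finite profile $m$:*

*(a) Every exact procedure with profile $m$ has growth at most $V(m)$.*

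*(b) Some pair of memoryless policies gives a factor (4) with profile at most $m$, coordinatewise, and growth at least $V(m)$.*

*Consequently, for every $M\ge0$,*

$$W(M)=\mathrm{KL}(Q\|P)-\min_{|m|\le M,\ J\text{ feasible}}D(m,J). \tag{7}$$

*The program is convex, $W$ is concave, and a memoryless walk attains $W(M)$.*

The comparison class contains parallel and serial Besag–Clifford procedures, and every annealing or particle method that satisfies (2). Because the comparison is coordinatewise, it also covers unequal call costs and kernels that cannot be called.

One might expect a further gain when the reference stays fixed, since simulations could then be shared across events. There is none at first order.

**Theorem 4 (Optimal detection time).** *Under the assumptions of Theorem 3, let outcomes be i.i.d. from $Q$ with simulator $R$. Fix $M>0$ and $\alpha\in(0,1)$.*

*(a) Suppose a sequential test has level $\alpha$ under every fixed reference with i.i.d. outcomes. It may interleave events and calls arbitrarily. If under $(Q,R)$ it rejects almost surely, with finite expected numbers $\bar n$ of events and $\bar c$ of calls, then*

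$$\bar n\,W(\bar c/\bar n)\ge\log(1/\alpha).$$

*(b) If $W(M)>0$, the product of optimal WALKBET factors reaches $1/\alpha$ after $(1+o(1))\log(1/\alpha)/W(M)$ events in expectation as $\alpha\to0$. It uses at most $M$ times as many calls in expectation.*

*(c) There is a predictable choice of policies, made without knowing $(Q,P,R)$, whose wealth $E(t)$ and cumulative number of calls $c(t)$ satisfy, almost surely,*

$$\liminf_{t\to\infty}\frac{\log E(t)}t\ge W(M),\qquad\limsup_{t\to\infty}\frac{c(t)}t\le M.$$

The procedures in (b) and (c) remain valid when the reference changes at every event. The next result identifies when the logarithmic barrier can be crossed. Put

$$\kappa(M)=(M+1)\log(M+1)-M\log M\le1+\log(M+1).$$

**Corollary 5 (The value of a call).** *Let $M>0$.*

*(a) For one reversible kernel, $W(M)\le M\log2+\kappa(M)$. For every integer $M$, the supremum of $W(M)$ over such finite problems is at least $M\log2$.*

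*(b) If that kernel draws independently from $P$, then $W(M)\le\kappa(M)$. This bound also holds for procedures required to be valid only for independent samplers.*

*(c) If the simulator consists of a stationary kernel and its separately labeled reversal, every exact procedure with $|m|\le M$ that never calls the reversal has growth at most $\kappa(M)$.*

Thus local reversible moves can be worth exponentially more than independent negative samples. For such moves, ordinary mixing is enough to approach the oracle.

**Theorem 6 (Mixing gives near-oracle growth).** *Take one reversible kernel whose positive off-diagonal entries are at least $1/\Delta$, where $\Delta\ge1$. For $\tau\ge1$, let*

$$\nu_\tau=\frac1{\tau+1}\sum_{i\ge0}\Big(\frac{\tau}{\tau+1}\Big)^iQR^i,\qquad S_\tau=\mathrm{KL}(Q\|P)-\mathrm{KL}(\nu_\tau\|P).$$

*Then*

$$W(2\tau)\ge\frac{S_\tau}{2+\log(2\Delta)},\qquad W(M)\ge\Big(1-\frac{4\Delta\tau}M\Big)S_\tau\quad\text{for }M\ge\tau. \tag{8}$$

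*In particular, if $\mathrm{KL}(QR^t\|P)\le\varepsilon\,\mathrm{KL}(Q\|P)$ for an integer $t\ge1$ and $0<\varepsilon\le1/3$, then*

$$W(4\Delta t/\varepsilon^2)\ge(1-3\varepsilon)\,\mathrm{KL}(Q\|P).$$

A self-normalized factor needs at least $\exp\{(1-3\varepsilon)\mathrm{KL}(Q\|P)\}-1$ draws for the same growth. Theorem 6 assumes nothing about tempered versions of the chain, and its mixing condition affects only power. Its policies depend on $\nu_\tau$. The descent factor needs no such information.

**Proposition 7 (Power from one observation).** *Take one reversible kernel. Suppose that at every state reachable from $X$ by fewer than $M$ downhill moves, the probability of a downhill proposal exceeds that of an uphill proposal by at least $\delta>0$. Then (5), with $\lambda=\delta/4$, satisfies*

$$\mathbb P(L<1/\alpha\mid X)\le\alpha^{-1}\exp(-M\delta^2/8).$$

## 6 EXAMPLES

### 6.1 CONSTRAINED STUB MATCHING

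A batch matches $n\ge32$ source stubs to $n$ destination stubs. Some pairs are forbidden, with each stub in at most $n/5$ of them. The reference is uniform over allowed matchings, so its normalizer is a permanent. The kernel draws two sources $i,j$ independently and uniformly, and swaps their destinations if the result is allowed. It is symmetric and hence reversible.

Suppose the pairs $(i,i)$ were nominated, and let $f$ count those present. Assume $f(X)\ge n/2$ and $M\le n/8$. A swap changes $f$ by at most two, so $f\ge n/4$ throughout the walk.

If $(i,i)$ is present, every allowed swap with $j\ne i$ lowers $f$, and at most $2n/5+1\le n/2$ values of $j$ fail these conditions. The downhill probability is therefore at least $1/8$. An uphill swap requires that $(i,j)$ or $(j,i)$ be present, which has probability at most $2/n\le1/16$.

Proposition 7 applies with $\delta=1/16$. Level $\alpha$ and power $1-\beta$ thus take $O(\log(1/(\alpha\beta)))$ swaps, provided this number is at most $n/8$. A rank among exchangeable copies needs at least $1/\alpha-1$ copies to reach $\alpha$.

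### 6.2 A BIASED PATH

On $\{0,\dots,M+1\}$, let the kernel move down with probability $d$ and up with probability $u$, where $0<u<d$ and $d+u\le1$. It otherwise holds, including when a move is blocked. Let $Q$ be the point mass at $M$, and put

$$g=d\log\frac{2d}{d+u}+u\log\frac{2u}{d+u}.$$

With $f(x)=x$ and $\lambda=(d-u)/(d+u)$, the descent factor makes all $M$ calls at interior states and has growth $Mg$.

For the converse, take the uniform law and the kernel that moves each way with probability $(d+u)/2$. Every row divergence is at most $g$, so Lemma 8 below gives

$$Mg\le W(M)\le Mg+\log(M+2).$$

The descent factor is therefore optimal to first order in this example.

## 7 DISCUSSION

Theorem 3 reduces the design of exact Monte Carlo evidence to the choice of two local policies. They may be neural networks fitted on earlier events. Poor fitting costs growth, through the divergence in Proposition 1, and cannot invalidate a discovery. If the conditional outcome law is only bounded by $\Gamma P_t$ for a predictable $\Gamma\ge1$, then $L/\Gamma$ remains valid.

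The optimality has three limits. First, it concerns procedures whose validity rests only on (1); a procedure that can evaluate and trust reference weights may do better. Second, it counts simulator calls. Program (7) can be exponentially large, and Theorem 4(c) is asymptotic for a fixed outcome space. Third, it concerns expected log evidence and first-order detection time. We do not claim the most powerful test for one observation at a fixed level. The scientific adequacy of the reference also remains an assumption.

## 8 CONCLUSION

On a finite space, the best expected log evidence obtainable from detailed balance alone has an exact formula at every simulation budget, and one memoryless walk attains it. For rapidly mixing local chains, polynomially many calls recover nearly all of the oracle growth. Prospective FDR control under exact-law nulls therefore requires neither a normalizer nor a proof of mixing.

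## Reproducibility statement

Appendices A–E contain the proofs. The examples are analytic, and no experiments were run.

## AI use statement

This manuscript, including its proofs, was produced by an AI system.

## A Proofs of validity and false discovery control

### A.1 Proof of Proposition 1

For any reference $(P',R')$, put $\rho(\omega)=P'(x_0)\prod_{i\le N}R'(e_i)$. Applying (1) successively to the accepted moves, and leaving the refused moves unchanged, gives

$$\rho(\omega)=\rho(\omega^\dagger). \tag{A.1}$$

Retracing is an involution on finite paths, so

$$\mathbb E_{P',R'}L=\sum_{\omega:\,w(\omega)>0}\rho(\omega)\widehat w(\omega^\dagger)\le\sum_\omega\rho(\omega^\dagger)\widehat w(\omega^\dagger)\le1.$$

The last sum is the probability that the backward policy halts when started from $P'$.

Under $(P,R)$, equation (A.1) gives

$$L=\frac{Q(x_0)}{P(x_0)}\,\frac{\mathbb B(\omega)}{\mathbb F(\omega)}$$

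on the support of $\mathbb F$. Taking expected logarithms proves the identity. □

### A.2 Proof of Corollary 2

Let $\widetilde E_j$ equal $E_j$ if slot $j$ is born with $Z_j=1$, and one otherwise. The label is known before the first active event. Proposition 1, applied conditionally on $\mathcal H_t$, therefore makes $\widetilde E_j$ a nonnegative $\mathcal F_t$-supermartingale starting at one.

If $j\in\mathcal D(t)$, then $1/|\mathcal D(t)|\le\alpha E_j(t)/K$. The false discovery proportion of $\mathcal D(T)$ is thus at most $(\alpha/K)\sum_j\widetilde E_j(T)$.

Let $\zeta_j$ be the first time slot $j$ is selected. On $\{\zeta_j\le T\}$ we have $\mathcal D(\zeta_j)\subseteq\mathcal U(T)$. The false discovery proportion of $\mathcal U(T)$ is thus at most $(\alpha/K)\sum_j\widetilde E_j(\zeta_j\wedge T)$. Optional stopping bounds both expectations by $\alpha$. □

## B Proof of Theorem 3

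Since $P>0$, the set $\mathcal E$ is closed under $\dagger$. Feasibility gives $-C(e^\dagger)\le J(e)\le C(e)$, and $J=0$ is feasible. The constraint set in (7) is therefore nonempty, compact, and convex.

The function $D$ is continuous there. It is jointly convex because it is a sum of relative entropies of affine functions of $(m,J)$. Hence the minima exist, and the minimum in (7) is convex in $M$. It remains to prove (a) and (b).

Write $\widehat R(x,k,y)=\widehat C(x,k,y)/\widehat m(x,k)$, with $\widehat R=R$ on rows where $\widehat m=0$. The second term of (6) is then a sum of nonnegative row terms,

$$\sum_{x,k}\widehat m(x,k)\,\mathrm{KL}\big(\widehat R_k(x,\cdot)\,\|\,R_k(x,\cdot)\big).$$

### B.1 The upper bound

For a reference $(P',R')$, define, with $0\cdot\infty=0$,

$$\Phi(m;P',R')=\mathrm{KL}(Q\|P')+\sum_{x,k}m(x,k)\,\mathrm{KL}\big(R_k(x,\cdot)\,\|\,R'_k(x,\cdot)\big).$$

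**Lemma 8.** *If a procedure has finite profile $m$ and $\mathbb E_{P',R'}L\le1$, its growth is at most $\Phi(m;P',R')$.*

*Proof.* Assume $\Phi<\infty$. Under $(Q,R)$ the procedure halts almost surely, after receiving moves $e_1,\dots,e_N$. The likelihood ratio of its transcript is

$$\Lambda=\frac{Q(X)}{P'(X)}\prod_{i\le N}\frac{R(e_i)}{R'(e_i)}.$$

Move $e$ occurs $C(e)$ times in expectation, so $\log\Lambda$ is integrable with mean $\Phi$. Conditioning on private randomness and summing over finite transcripts gives $\mathbb E_{Q,R}(L/\Lambda)\le\mathbb E_{P',R'}L\le1$. Now take expectations in $\log L\le\log\Lambda+L/\Lambda-1$. □

**Lemma 9.** *For every finite $m$, the infimum of $\Phi(m;P',R')$ over references is at most $V(m)$.*

*Proof.* Over $u\in\mathbb R^{\mathcal X}$ and $v\in\mathbb R^{\mathcal E}$, minimize

$$h(u,v)=-\sum_xQ(x)u(x)-\sum_eC(e)v(e)$$

subject to

$$\sum_xP(x)\exp u(x)\le1,\qquad\sum_yR(x,k,y)\exp v(x,k,y)\le1\quad\text{for all }x,k,$$

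$$u(x)+v(e)=u(y)+v(e^\dagger)\quad\text{for all }e=(x,k,y)\in\mathcal E.$$

Let $h_*$ be the infimum.

*From a feasible point to a reference.* Normalize $P\exp u$ to a law $P'$, and set $R^\circ=R\exp v$ on $\mathcal E$ and zero elsewhere. This pair satisfies (1), but its rows may have deficits $d_k(x)=1-\sum_yR^\circ_k(x,y)\ge0$.

If $k=k^\dagger$, add each deficit to the diagonal. Otherwise, summing (1) shows that

$$s_k:=\sum_xP'(x)d_k(x)=\sum_yP'(y)d_{k^\dagger}(y).$$

If $s_k=0$, there is no deficit. If $s_k>0$, add $d_k(x)P'(y)d_{k^\dagger}(y)/s_k$ to $R^\circ_k(x,y)$.

These additions preserve (1) and make every row sum to one. The resulting reference has $P'\ge P\exp u$ and $R'\ge R^\circ$, so

$$0\le\Phi(m;P',R')\le\mathrm{KL}(Q\|P)+h(u,v). \tag{B.1}$$

In particular, $h_*$ is finite.

*From multipliers to a flow.* The program is convex. The point $u=v=-1$ satisfies its affine equalities and strictly satisfies its inequalities. Under these conditions, there are multipliers for which the unconstrained infimum of the Lagrangian equals $h_*$ (Rockafellar, 1970, Theorem 28.2).

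Let $\mu(e)$ be the multipliers of the equalities, and put $J(e)=\mu(e)-\mu(e^\dagger)$. This is a flow, and the equalities contribute $\sum_{e=(x,k,y)}J(e)\{u(x)+v(e)\}$. With $\nu$ and $\widehat C$ defined from $(m,J)$, the Lagrangian is

$$-\sum_x\nu(x)u(x)-\sum_e\widehat C(e)v(e)+\lambda_0\Big\{\sum_xP(x)\exp u(x)-1\Big\}+\sum_{x,k}\lambda_{x,k}\Big\{\sum_yR(x,k,y)\exp v(x,k,y)-1\Big\}.$$

If some $\nu(x)$ or $\widehat C(e)$ were negative, sending the corresponding variable to $-\infty$ would send the Lagrangian to $-\infty$. Thus $J$ is feasible.

Now let $u\to\log(\nu/P)$ and $v\to\log(\widehat R/R)$. Coordinates tending to $-\infty$ have zero linear coefficient, and every expression in braces tends to zero. The Lagrangian therefore tends to $-D(m,J)$. Hence $h_*\le-D(m,J)$, and (B.1) proves the lemma. □

Lemmas 8 and 9 prove part (a).

### B.2 The optimal walk

Let $J$ minimize $D(m,\cdot)$. Put $F=\max(J,0)$ and $G=C-F\ge0$. These will be the expected counts of accepted and refused moves. Since $J(e)=F(e)-F(e^\dagger)$,

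$$\widehat C(e)=G(e)+F(e^\dagger). \tag{B.2}$$

*Removing unreachable states.* Let $U$ consist of the support of $Q$ and all states reachable from it along moves with $F>0$. Every move from $U^c$ to $U$ has $J\ge0$. Moves within $U^c$ cancel in pairs, so

$$0\le\nu(U^c)=-\sum_{e\text{ from }U^c\text{ to }U}J(e)\le0.$$

Thus $\nu(U^c)=0$ and $J$ vanishes between $U$ and $U^c$. Set $m$ and $J$ to zero on all calls and moves starting in $U^c$. This preserves feasibility and removes only nonnegative row terms from $D$. We work with the reduced pair.

*The policies.* By the definitions and (B.2),

$$n(x):=\nu(x)+\sum_km(x,k)=Q(x)+\sum_k\widehat m(x,k)=Q(x)+\sum_{e\text{ from }x}G(e)+\sum_{e\text{ into }x}F(e). \tag{B.3}$$

In particular, $n>0$ on $U$. Use the following decision probabilities.

| Policy | Stop at $x$ | Call $k$ at $x$ | Accept $e$ |
|---|---|---|---|
| Forward | $\nu(x)/n(x)$ | $m(x,k)/n(x)$ | $F(e)/C(e)$ |
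| Backward | $Q(x)/n(x)$ | $\widehat m(x,k)/n(x)$ | $F(e^\dagger)/\widehat C(e)$ |

Both policies stop outside $U$, and both refuse any move whose acceptance probability is undefined.

*Expected counts.* Under $(Q,R)$, a forward step from $x\in U$ accepts $e$ with probability $F(e)/n(x)$ and refuses $e$ with probability $G(e)/n(x)$. Let $\Theta$ be the resulting substochastic transition matrix on $U$.

Equation (B.3) reads $n=Q+n\Theta$, so $\sum_{i\ge0}Q\Theta^i\le n$. Every state of $U$ is reached with positive probability. The expected lifetime from each state is therefore finite, and $\Theta^i\to0$. Iterating $n=Q+n\Theta$ now gives $\sum_{i\ge0}Q\Theta^i=n$.

The walk thus has endpoint law $\nu$ and profile $m$. It accepts and refuses $e$ an expected $F(e)$ and $G(e)$ times. By (B.2), the retraced path contains $e$ an expected $\widehat C(e)$ times.

*Growth.* For a path of positive probability, let

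$$H(\omega)=\frac{\prod_{i:\,b_i=1}F(e_i)\prod_{i:\,b_i=0}G(e_i)}{\prod_{i=0}^Nn(x_i)}>0.$$

With products over moves counted with multiplicity, the table gives

$$w(\omega)\prod_{e\in\omega}R(e)=\nu(x_N)H(\omega),\qquad\widehat w(\omega^\dagger)\prod_{e\in\omega^\dagger}\widehat R(e)=Q(x_0)H(\omega).$$

Dividing these identities and using (A.1) yields

$$L=\frac{Q(x_0)}{P(x_0)}\cdot\frac{P(x_N)}{\nu(x_N)}\cdot\prod_{e\in\omega^\dagger}\frac{R(e)}{\widehat R(e)}. \tag{B.4}$$

The expected counts show that $\log L$ is integrable, with mean $\mathrm{KL}(Q\|P)-D(m,J)$. This is at least the original $V(m)$, which proves part (b). □

## C Proof of Theorem 4

**Part (a).** Let $m$ be the profile of the whole test. We have $\bar n>0$, since a test that sees no event behaves identically under $(Q,R)$ and $(P,R)$.

Repeat the proof of Lemma 8 with $L=\mathbf 1\{\text{reject}\}/\alpha$, including one factor $Q(X_t)/P'(X_t)$ in $\Lambda$ for each observed event. For every reference,

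$$\log(1/\alpha)\le\bar n\,\Phi(m/\bar n;P',R').$$

By Lemma 9 and (7), the infimum of the right side is at most $\bar nV(m/\bar n)\le\bar nW(\bar c/\bar n)$.

**Part (b).** The log factors are i.i.d. and integrable, with mean $W(M)>0$. For a random walk with finite positive mean $\gamma$, the expected first-passage time over $b$ is asymptotic to $b/\gamma$ as $b\to\infty$ (Gut, 2009, Chapter 3). This gives the number of events. Wald's identity gives the number of calls.

**Part (c).** Call a pair of memoryless policies *interior* if all its decision probabilities lie in $(0,1)$. For such a pair, $N$ has a geometric tail uniformly over all outcome laws and kernels, and $|\log L|$ is at most a constant times $N+1$. Both therefore have uniformly bounded second moments.

The expected visit counts are $Q(I-\Theta)^{-1}$, and the row sums of $\Theta$ are bounded away from one. Cost and growth are linear in the expected counts of starts, steps, and stops. They are thus Lipschitz functions of $(Q,R)$, whether or not $R$ satisfies (1).

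We first show that rational interior pairs with cost below $M$ have growth arbitrarily close to $W(M)$. Take the optimal pair for a budget $M'<M$, and mix each decision with the uniform decision using weight $s>0$. By Appendix B.2, $I-\Theta$ is invertible at $s=0$, so all expected counts change by $O(s)$.

A forward or backward decision with limiting probability zero has limiting expected count zero, because (B.4) is almost surely positive and finite. Its contribution to the growth is therefore $O(s\log(1/s))$. Hence cost and growth converge as $s\to0$. Approximate the resulting pair by a rational one, and let $M'\uparrow M$. The concave function $W$ is continuous at $M>0$, which proves the claim.

Now enumerate the rational interior pairs. At each event whose index is a perfect square, call every kernel once at every state. These extra calls number $O(\sqrt t)$ by time $t$. Estimate $R$ from the earlier extra calls and $Q$ from the earlier outcomes. By Hoeffding's inequality and Borel–Cantelli, the errors are almost surely $O(t^{-1/5})$.

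At event $t$, consider those among the first $t$ pairs whose Lipschitz constants and uniform second-moment bounds are at most $t^{1/10}$. Among those with estimated cost at most $M$, choose one with the largest estimated growth. Use the factor one if there is none.

The estimation errors in cost and growth are $O(t^{-1/10})$ uniformly over these pairs. Every fixed pair with true cost below $M$ eventually qualifies. The conditional cost is therefore at most $M+o(1)$, and the conditional growth is at least $W(M)-o(1)$. Since $\sum_tt^{1/10}/t^2<\infty$, the strong law for martingale differences gives both conclusions. □

## D Proof of Corollary 5

**Part (a).** The optimal walk has $L\le1/w(\omega)$. Consider the policy that stops with probability $1/(M+1)$ and accepts by a fair coin. Its weight is

$$w_0(\omega)=\frac1{M+1}\Big(\frac M{2(M+1)}\Big)^N.$$

Under the optimal forward walk, $\mathbb E(w_0/w)\le1$. Jensen's inequality and $\mathbb EN\le M$ give

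$$W(M)\le\mathbb E\log(1/w)\le\mathbb E\log(1/w_0)\le M\log2+\kappa(M).$$

For sharpness, use Section 6.1 with no forbidden pairs and $Q$ concentrated on the identity matching. Fix $M$ and $\lambda$, and let $n\to\infty$. All $M$ proposals are downhill with probability tending to one, and the logarithm of (5) is bounded. Its growth tends to $M\log(1+\lambda)$. Let $\lambda\uparrow1$.

**Parts (b) and (c).** For the kernel that is called, put

$$R'(x,\cdot)=\frac{MR(x,\cdot)+Q}{M+1},$$

and let $P'$ be a stationary law of $R'$. In (b), all rows of $R'$ are equal, so it is an independent sampler of $P'$ and is reversible. In (c), pair it with its time reversal, defined arbitrarily at states of zero $P'$-mass.

In both cases $P'\ge Q/(M+1)$ and $R'\ge MR/(M+1)$. Lemma 8 bounds the growth by

$$\log(M+1)+M\log(1+1/M)=\kappa(M).\qquad\square$$

## E Proofs of the mixing and power bounds

### E.1 Proof of Theorem 6

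Write $\nu=\nu_\tau$, so that $(\tau+1)\nu=Q+\tau\nu R$. For $r\ge1$, define

$$A(x,y)=\tau\nu(x)R(x,y),\qquad J(x,y)=A(x,y)-A(y,x),\qquad m=r\tau\nu.$$

Then $\sum_yJ(x,y)=Q(x)-\nu(x)$, $C=rA$, and $\widehat C(x,y)=(r-1)A(x,y)+A(y,x)\ge0$. The flow is feasible, with endpoint law $\nu$ and $|m|=r\tau$.

Since $|\widehat m|=|m|$, we have $\sum_x\widehat m(x)\log\{\widehat m(x)/m(x)\}\ge0$. Theorem 3 therefore gives

$$W(r\tau)\ge S_\tau-\Xi,\qquad\Xi:=\sum_e\widehat C(e)\log\frac{\widehat C(e)}{C(e)}. \tag{E.1}$$

Loops contribute nothing to $\Xi$. For $x\ne y$ with $A(x,y)>0$, the equation for $\nu$ gives $\nu(y)\ge\nu(x)R(x,y)/2$. Hence $A(y,x)\ge A(x,y)/(2\Delta)$.

For each such unordered pair, let $a\ge b>0$ be its two values of $A$, and put $\ell=\log(a/b)\le\log(2\Delta)$. Detailed balance gives $A(x,y)/A(y,x)=\{\nu(x)/P(x)\}/\{\nu(y)/P(y)\}$, so

$$\sum_{\text{pairs}}(a-b)\ell=\sum_x\{Q(x)-\nu(x)\}\log\frac{\nu(x)}{P(x)}=S_\tau-\mathrm{KL}(Q\|\nu)\le S_\tau. \tag{E.2}$$

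Using $\log z\le z-1$, $\sum_eJ(e)=0$, and $a/b-1\le(a/b)\ell$, we obtain

$$\Xi\le\sum_{e:\,C(e)>0}\frac{J(e)^2}{C(e)}=\frac1r\sum_{\text{pairs}}(a-b)^2\Big(\frac1a+\frac1b\Big)\le\frac{4\Delta}r\sum_{\text{pairs}}(a-b)\ell.$$

With (E.1), (E.2), and $r=M/\tau$, this proves the second bound in (8).

For the first bound, take $r=2$, so that $\widehat C=a+b$ in both directions. Subtracting a pair's contribution to $\Xi$ from $(a-b)\ell$ leaves

$$2a\log\frac{2a}{a+b}+2b\log\frac{2b}{a+b}\ge\frac{(a-b)^2}{a+b}\ge\frac{(a-b)\ell}{2+\ell}.$$

The first inequality is Pinsker's, and the second uses $a/b-1\ge\ell$. Thus $\Xi\le\{1-1/(2+\log(2\Delta))\}S_\tau$, as required.

Finally, take $\tau=t/\varepsilon$. The terms $i<t$ in $\nu_\tau$ have total weight at most $t/(\tau+1)\le\varepsilon$. Convexity and data processing give $\mathrm{KL}(\nu_\tau\|P)\le2\varepsilon\,\mathrm{KL}(Q\|P)$. With $M=4\Delta\tau/\varepsilon$, equation (8) gives

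$$W(M)\ge(1-\varepsilon)(1-2\varepsilon)\,\mathrm{KL}(Q\|P)\ge(1-3\varepsilon)\,\mathrm{KL}(Q\|P).\qquad\square$$

### E.2 Proof of Proposition 7

Let $\xi_i$ equal $1$, $-1$, or $0$ when proposal $i$ is downhill, uphill, or level. Then $L=\prod_{i\le M}(1+\lambda\xi_i)$, and each $\xi_i$ has conditional mean at least $\delta$.

For $z\ge-1/2$, we have $(1+z)^{-1}\le1-z+2z^2$. The conditional mean of each reciprocal factor is therefore at most

$$1-\lambda\delta+2\lambda^2=1-\delta^2/8.$$

Hence $\mathbb E(L^{-1}\mid X)\le\exp(-M\delta^2/8)$. Markov's inequality completes the proof. □
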